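\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{H}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\tX}{\bar{\mathcal X}}
\newcommand{\hX}{\hat{\mathcal X}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Dichotomy for Link Functions in Multinomial Matrix Completion}
\author{Claude}
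\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multinomial matrix completion one observes labels whose law is a known function $f$, the link, of the entries of a few $M\times M$ matrices of rank at most $r$. About $rM$ labels suffice statistically, but the known efficient estimators reach this sample size only under conditions such as log-concavity. We give a criterion that covers every positive Lipschitz link. Call a prior on the parameter $\theta$ \emph{blind} if $\theta$ and $f(\theta)$ are uncorrelated under it although $f(\theta)$ is not constant. If there is no blind prior, a rank-adaptive polynomial-time estimator learns the class probabilities to any fixed accuracy from $O(rM)$ labels, under every sampling distribution. If there is one, estimators of degree up to $M^{1/100}$ need of order $r^2M/\log^2 r$ labels. A quantitative form of the criterion characterizes, in the same sense, the links that admit the fast rate $rM/n$. Finally, every smooth identifiable link admits a polynomial-time rate $r^kM/n$ for some integer $k$. With two classes $k=1$. With three classes, every $k$ occurs with a matching low-degree lower bound, already under uniform sampling.
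\end{abstract}

\noindent\textbf{MSC:} Primary 62J02; secondary 62H12, 68Q17.\\
\textbf{Keywords:} Matrix completion; multinomial model; link function; low-degree estimators.

\section{Introduction}

Ratings, votes, clicks and survey answers form matrices in which most entries are missing. Matrix completion predicts these entries under a low-rank assumption. For real-valued data with additive noise, nuclear norm penalization estimates a bounded $m_1\times m_2$ matrix of rank $r$ from $n$ observations at the minimax rate $rM/n$, up to a logarithm, where $M=m_1\vee m_2$ \cite{KLT,NW,Klopp}.

When the data are labels, the low-rank assumption is placed on a parameter. Each entry carries a vector $\theta\in\RR^q$, each coordinate of $\theta$ forms a low-rank matrix, and the label has law $f(\theta)$. The first guarantees, of order $\sqrt{rM/n}$, concern two classes \cite{DPBW,CZ}; see \cite{CX} for more classes. Klopp, Lafond, Moulines and Salmon \cite{KLMS,LKMS} obtained the rate $rM\log M/n$ for a penalized likelihood estimator that does not use the rank and allows non-uniform sampling. The analysis in \cite{KLMS} relies on convexity of the negative log-likelihood and on a factorization of $f$. Later work treated other convex losses \cite{ACL}, removed the logarithm \cite{AK,LW}, analyzed non-convex gradient methods \cite{CW}, and allowed an unknown monotone scalar link \cite{GBW}.

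All these works give sufficient conditions. Statistically no such structure is needed: exhaustive search predicts at nearly the rate $rM/n$ for every Lipschitz link (Remark~\ref{rem:stat}). The question is therefore computational. For which links can multinomial matrix completion be done efficiently at the optimal sample size?

We show that the answer is determined by the covariance matrix $\Cov_\tau(\theta,f(\theta))$, as $\tau$ ranges over the priors on a single entry.
\begin{itemize}
\item If this covariance vanishes only when $f(\theta)$ is constant, then $O(rM)$ observations suffice in polynomial time, under any sampling distribution. Otherwise low-degree estimators need $r^2M/\log^2r$ observations. No intermediate exponent occurs (Theorems~\ref{th:upper} and~\ref{th:blind}).
\item If the covariance dominates the variance of $\theta$, then the rate $rM/n$ is attained adaptively under the sampling conditions of \cite{KLMS}. Otherwise no low-degree estimator attains it (Theorems~\ref{th:upper} and~\ref{th:J}).
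\item Higher moments of $\theta$ give a polynomial-time rate $r^kM/n$ for every smooth identifiable link. Each exponent $k$ is sharp for some link with three classes (Theorems~\ref{th:k} and~\ref{th:three}).
\end{itemize}
The tractable side contains additive random utility models, whether or not they are log-concave. The hard side contains the product of two logistic functions.

Our main lower bounds are unconditional statements about low-degree estimators \cite{SW}. This class is a standard proxy for efficient algorithms, though not an infallible one \cite{BHJK}. For the three-class links we also give a reduction from noisy XOR that applies to all polynomial-time estimators.

Earlier hardness results concern matrix completion with worst-case observation patterns and a low-rank output \cite{HMRW}, tensor completion \cite{BM}, and graphon estimation \cite{LG}. The closest notions to our criterion are the generative exponent of a Gaussian single-index model \cite{DPLB} and the distribution complexity of a planted constraint satisfaction problem \cite{FPV}. In both, the law of the signal is fixed in advance. Here it is arbitrary, so the algorithm must work against all priors at once, and the lower bound must realize any blind prior by a bounded low-rank matrix. To analyze the resulting instances we adapt the dual certificate method of Sohn and Wein \cite{SoW}.

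Section~\ref{sec:main} states the results. Section~\ref{sec:impl} describes the estimators, and Section~\ref{sec:ex} applies the criterion to standard models. The proofs are in Section~\ref{sec:proofs}.

\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$, $m=m_1\wedge m_2$, $M=m_1\vee m_2$ and $d=m_1+m_2$. The Euclidean norm is $|\cdot|$, the canonical basis of $\RR^p$ is $(\mathsf e_j)$, and $\mathcal S_p\subset\RR^p$ is the probability simplex. For a matrix, $\|\cdot\|_{\sigma,1}$, $\|\cdot\|_{\sigma,2}$ and $\|\cdot\|_{\sigma,\infty}$ are the nuclear, Frobenius and operator norms, and $\|\cdot\|_\infty$ is the largest absolute entry. The max-norm $\|U\|_{\max}$ is the least $R$ such that $U=AB^\top$ with all rows of $A$ and $B$ of length at most $\sqrt R$. By \cite[Lemma~4.2]{LMSS},
\begin{equation}\label{eq:john}
\|U\|_{\max}\le\sqrt{\rank(U)}\,\|U\|_\infty .
\end{equation}
For random vectors, $\Cov(V,W)=\EE[(V-\EE V)(W-\EE W)^\top]$ and $\Var V=\EE|V-\EE V|^2$. Unless stated otherwise, the positive constants $c,C,r_0$ depend only on the link and on the integer $k$ of Section~\ref{sub:k}. Their values may change from line to line.

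\section{Main results}\label{sec:main}

\subsection{Blind priors and upper bounds}
Fix $p\ge2$, $q\ge1$ and $\Theta=[-1,1]^q$. Any other bound on the entries can be absorbed into the link $f:\Theta\to\mathcal S_p$. Let $\cF(r)$ be the set of $m_1\times m_2\times q$ tensors whose $q$ slices have rank at most $r$ and entries in $[-1,1]$. For an unknown $\tX\in\cF(r)$ we observe i.i.d.\ pairs $(\omega_i,Y_i)_{i=1}^n$. The position $\omega_i\in[m_1]\times[m_2]$ has an unknown law $\Pi=(\pi_\omega)$, and
\[
\PP(Y_i=j\mid\omega_i)=f^j(\tX_{\omega_i}),\qquad j\in[p].
\]
For an array indexed by positions, put $\|\mathcal A\|_\Pi^2=\sum_\omega\pi_\omega|\mathcal A_\omega|^2$. We use the following assumptions. The second is the sampling condition of \cite{Klopp,KLMS}.

\begin{assumption}\label{H1}
The link $f$ is $L$-Lipschitz and $\min_{j,\theta}f^j(\theta)>0$.
\end{assumption}

\begin{assumption}\label{H2}
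Every position has probability at least $1/(\mu m_1m_2)$, and every row and column has probability at most $\nu/m$.
\end{assumption}

We call $f$ \emph{identifiable} if $|f(\theta)-f(\theta')|\ge c|\theta-\theta'|$ on $\Theta$. Under H\ref{H1}, this is the condition $K_\gamma>0$ of \cite{KLMS}. It is assumed only where stated. A \emph{prior} is a probability measure $\tau$ on $\Theta$.

\begin{definition}
A prior $\tau$ is \emph{blind} if $\Cov_\tau(\theta,f(\theta))=0$ and $\Var_\tau f(\theta)>0$. We also set
\[
J(f)=\inf_{\tau:\ \Var_\tau\theta>0}\ \frac{\|\Cov_\tau(\theta,f(\theta))\|_{\sigma,2}}{\Var_\tau\theta}.
\]
\end{definition}

If $\theta\sim\tau$ and $Y\sim f(\theta)$, the $j$-th column of the covariance is $\PP(Y=j)(\EE[\theta\mid Y=j]-\EE\theta)$. Under a blind prior the label therefore carries information about $\theta$ but does not move its posterior mean. If $J(f)>0$, there is no blind prior.

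\begin{theorem}\label{th:upper}
Assume H\ref{H1}.
\begin{enumerate}[(i)]
\item Suppose that $f$ has no blind prior. For every $\eps>0$ there are a constant $C_\eps$ and a polynomial-time estimator $\hat F$ such that, for all $r$, all $\tX\in\cF(r)$ and all $\Pi$,
\[
\EE\|\hat F-f(\tX)\|_\Pi^2\le\eps\qquad\text{whenever }n\ge C_\eps\,rM .
\]
\item Suppose that $J(f)>0$. There is a polynomial-time estimator $\hX$, depending on neither $r$ nor $\mu$, such that for all $\tX\in\cF(r)$ and all $\Pi$ satisfying H\ref{H2},
\[
\EE\|\hX-\tX\|_\Pi^2\le C\,\frac{\mu\nu\,rM+m\log^2(dn)}{n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:upper}.\end{proof}

\begin{remark}
Under H\ref{H2}, the normalized squared Frobenius error and the Kullback--Leibler loss of \cite{KLMS} are at most $C\mu\|\hX-\tX\|_\Pi^2$. For $r\ge\log^2(dn)$, part (ii) thus gives their rate $\mu^2\nu rM\log(d)/n$ without the logarithm, and without convexity or factorization. Their minimax lower bound is of order $rM/n$.
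\end{remark}

\begin{remark}\label{rem:stat}
Without computational constraints, every link satisfying H\ref{H1} admits the prediction risk $C(rM/n)\log(2+n/M)$ under every $\Pi$. Indeed, let $n\ge rM$ and $\eta=\sqrt{rM/n}$. Discretizing the factors in \eqref{eq:john} shows that $\cF(r)$ has an $\eta$-net $\mathcal N$ in sup-norm with $\log|\mathcal N|\le CrM\log(2r/\eta)$. By Bernstein's inequality and a union bound, minimizing $\sum_i|\mathsf e_{Y_i}-f(\mathcal X_{\omega_i})|^2$ over $\mathcal N$ gives prediction risk at most $C(\eta^2+\log|\mathcal N|/n)$. For identifiable links the same bound holds for estimating $\tX$.
\end{remark}

\subsection{Computational lower bounds}
In all lower bounds we take $m_1=m_2=M$. A statistic has \emph{degree} at most $D$ if it is a sum of functions, each depending on at most $D$ of the $n$ observations. This includes all polynomials of degree $D$ in the counts $\#\{i:(\omega_i,Y_i)=(\omega,j)\}$. An estimator is \emph{low-degree} if each of its coordinates has degree at most
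\[
D=M^{1/100}.
\]
It may depend on $f$, $r$, $M$ and $n$. The next two theorems are converses to the two parts of Theorem~\ref{th:upper}.

\begin{theorem}\label{th:blind}
Assume H\ref{H1}.
\begin{enumerate}[(i)]
\item Suppose that $f$ has a blind prior. If $r_0\le r\le M^c$ and $n\le c\,r^2M/\log^2r$, then every low-degree estimator satisfies
\[
\sup_{\tX\in\cF(r),\ \Pi}\EE\|\hat F-f(\tX)\|_\Pi^2\ge c .
\]
\item Suppose that, for some $x\in\Theta$, the origin is interior to the convex hull of $\{(\theta-x)f(\theta)^\top:\theta\in\Theta\}\subset\RR^{q\times p}$. Then the same conclusion holds for $n\le c\,r^2M$, with the supremum restricted to $c\le M^2\pi_\omega\le C$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:J}
Assume H\ref{H1} and $J(f)=0$. For every $A>0$ there are $r_A$ and $b_A$ with the following property. If $r_A\le r\le M^{1/200}$ and $n=\lfloor b_ArM\rfloor$, then every low-degree estimator satisfies
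\[
\sup\EE\|\hX-\tX\|_\Pi^2\ge A\,\frac{rM}{n},
\]
where the supremum is over $\tX\in\cF(r)$ and over $\Pi$ satisfying H\ref{H2} with $\mu=\nu=2$.
\end{theorem}
\begin{proof}[Proof of both theorems]See Section~\ref{pf:lower}.\end{proof}

Every link satisfying H\ref{H1} falls under exactly one of Theorem~\ref{th:upper}(i) and Theorem~\ref{th:blind}(i). It also falls under exactly one of Theorem~\ref{th:upper}(ii) and Theorem~\ref{th:J}. By Remark~\ref{rem:stat}, a blind prior separates the statistical and low-degree sample sizes by a factor of at least $r$, up to powers of $\log r$.

\subsection{Extension to higher moments}\label{sub:k}
Let $\Phi_k(\theta)\in[-1,1]^Q$ list the monomials of degrees $1$ to $k$, starting with $\theta_1,\dots,\theta_q$. Define \emph{$k$-blind} priors and the constant $J_k(f)$ as above, with $\Cov_\tau(\Phi_k(\theta),f(\theta))$ in place of $\Cov_\tau(\theta,f(\theta))$ and $\Var_\tau\Phi_k(\theta)$ in place of $\Var_\tau\theta$. Note that $\Var\theta\le\Var\Phi_k(\theta)\le C\Var\theta$.

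\begin{theorem}\label{th:k}
Assume H\ref{H1}. If $f$ has no $k$-blind prior, then the conclusion of Theorem~\ref{th:upper}(i) holds for $n\ge C_\eps r^kM$. If $J_k(f)>0$, then the conclusion of Theorem~\ref{th:upper}(ii) holds with $r^kM$ in place of $rM$. If $f$ is identifiable and continuously differentiable, then $J_k(f)>0$ for some $k$.
\end{theorem}
\begin{proof}See Section~\ref{pf:upper}.\end{proof}

An identifiable link with two classes always has $J(f)>0$ (Section~\ref{sec:ex}). With three classes, identifiability gives no bound on the exponent. The last part of the next theorem uses the standard conjecture on noisy $k$-XOR; see \cite{FPV,BM}.

\begin{assumption}\label{H3}
Let $a$ be a hidden uniform vector in $\{\pm1\}^r$. A sample is a pair $(b,y)$ with $b$ uniform in $[r]^k$ and $y\in\{\pm1\}$. For every $\eps>0$, no polynomial-time test using $r^{k/2-\eps}$ samples distinguishes $\EE[y\mid a,b]=\frac12\prod_ta_{b_t}$ from $\EE[y\mid a,b]=0$ with errors tending to zero.
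\end{assumption}

\begin{theorem}\label{th:three}
For every $k\ge1$ there is an identifiable polynomial link $f_k:[-1,1]\to\mathcal S_3$, with all coordinates at least $1/4$, for which the following statements hold under uniform sampling.
\begin{enumerate}[(i)]
\item A polynomial-time estimator has risk $\EE\|\hX-\tX\|_\Pi^2\le C(r^k+\log^2(dn))M/n$ on $\cF(r)$.
\item If $r,M\ge r_0$ and $n\le M^{1.01}$, every low-degree estimator has maximal risk at least $c\min(1,r^kM/n)$ on $\cF(r)$.
\item Let $k\ge3$ be odd and assume H\ref{H3}. If $M=r^k$ and $n\le r^{k/2-\eps}M$ with $0<\eps<1/2$, then no polynomial-time estimator has maximal risk tending to zero as $r\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:three}.\end{proof}

\begin{remark}
The links $f_k$ satisfy the factorization assumption of \cite{KLMS} and its conditions on $H_\gamma,L_\gamma,K_\gamma$. For $k\ge2$ they are not log-concave.
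\end{remark}

\begin{remark}
Let $k^*$ be the least $k$ for which $f$ has no $k$-blind prior. Our upper and lower bounds on the sample size have the same exponent when $k^*\le2$, and for the links $f_k$. For a general link with $k^*\ge3$ they only place the exponent between $2$ and $k^*$.
\end{remark}

\section{Implementation}\label{sec:impl}
Fix $k$ and write $\Phi=\Phi_k$. The estimators replace each label by a numerical response, chosen according to the current estimate $x$ of $\Phi(\theta)$. The mean response should be closer to $\Phi(\theta)$ than $x$ is, whatever $\theta$ may be. For $z=(z_1,\dots,z_p)\in(\RR^Q)^p$, write $\bar z(\theta)=\sum_jf^j(\theta)z_j$.

\begin{lemma}\label{lem:resp}
Assume H\ref{H1}. There is a constant $B$ such that the following statements hold, with all entries of $z$ in $[-B,B]$.
\begin{enumerate}[(i)]
\item Suppose that $f$ has no $k$-blind prior, and let $\eps>0$. There is $A>0$ such that each $x\in[-1,1]^Q$ admits $z=z(x)$ and $g=g(x)\in\mathcal S_p$ with
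\[
|f(\theta)-g|^2+A|\bar z(\theta)-\Phi(\theta)|^2\le\eps+A|x-\Phi(\theta)|^2\qquad\text{for all }\theta\in\Theta .
\]
\item Suppose that $J_k(f)>0$. There is $\varrho\in(0,1)$ such that each $x\in[-1,1]^Q$ admits $z=z(x)$ with
\[
|\bar z(\theta)-\Phi(\theta)|^2\le\varrho\,|x-\Phi(\theta)|^2\qquad\text{for all }\theta\in\Theta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{pf:upper}.\end{proof}

Split the sample into batches of sizes $N_1,\dots,N_T$, and start from the $m_1\times m_2\times Q$ tensor $\cU_0=0$. In round $t$, observation $i$ of batch $t$ receives the response $Z_i=z_{Y_i}((\cU_{t-1})_{\omega_i})$. Each slice $l\in[Q]$ of $\cU_t$ is then computed by
\begin{equation}\label{eq:ls}
U_t^l\in\argmin_{U\in\mathcal K}\ \frac1{2N_t}\sum_{i\in\text{batch }t}(Z_i^l-U_{\omega_i})^2+\lambda_t\|U\|_{\sigma,1}.
\end{equation}
The parameters are chosen as follows.
\begin{enumerate}[(i)]
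\item \emph{Arbitrary sampling.} Take $T=\lceil AQ/\eps\rceil$, $N_t=N=\lfloor n/T\rfloor$ and $\lambda_t=0$. With $\delta=\eps/A$, let
\[
\mathcal K=\{U:\ \|U\|_\infty\le1,\ \|U\|_{\max}\le\delta\sqrt{N/d}\}.
\]
Output $\hat F=T^{-1}\sum_{t=1}^Tg(\cU_{t-1})$, where $g$ acts at each position.
\item \emph{Fast rate.} Take $N_t=\lfloor(1-\varrho^{1/4})\varrho^{(T-t)/4}n\rfloor$, with $T$ as large as possible subject to $N_1\ge1$ (and $T=0$ if this is impossible). Let $\mathcal K=\{U:\|U\|_\infty\le1\}$ and $\lambda_t=C_0\sqrt{\nu/(mN_t)}$, with $C_0$ from Lemma~\ref{lem:emp}. Output the first $q$ slices of $\cU_T$.
\end{enumerate}

The program \eqref{eq:ls} is convex and semidefinite representable. Solving it to accuracy $n^{-2}$ changes its first-order optimality inequality by $O(1/n)$. Finding $z(x)$ and $g(x)$ is a convex feasibility problem of fixed dimension. Restricting $x$ and $\theta$ to grids of mesh $1/n$ gives it polynomial size and changes Lemma~\ref{lem:resp} by $O(1/n)$. These errors are absorbed in our bounds, and we ignore them below. The running time is thus polynomial in $n$ and $d$, given access to values of $f$.

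The iteration is related to GLM-tron \cite{KKKS} and to monotone-operator estimators \cite{JN}, which use the residual of a monotone link. Here the residual is replaced by the solution of a zero-sum game against the prior.

\section{Examples}\label{sec:ex}
We assume H\ref{H1} throughout this section.

\paragraph{Log-concave links.}
Let $f$ be identifiable, with each $\log f^j$ concave and continuously differentiable. With $x=\EE\theta$, concavity and Pinsker's inequality give
\[
\sum_j\big\langle\nabla\log f^j(x),\EE[(\theta-x)f^j(\theta)]\big\rangle\ge\EE\sum_jf^j(\theta)\log\frac{f^j(\theta)}{f^j(x)}\ge c\Var\theta .
\]
Hence $J(f)>0$. This covers the conditional logistic model of \cite{KLMS}, and also softmax with a reference class.

\paragraph{Random utility models.}
Let $q=p-1$, and let $Y$ maximize $\theta_j+\xi_j$ over $j\in[p]$, where $\theta_p=0$. The noise $\xi$ may have any density for which the choice probabilities are Lipschitz on $\RR^q$. Then $(f^1,\dots,f^q)$ is the gradient of the convex function $\EE\max_j(\theta_j+\xi_j)$. Co-coercivity of Lipschitz gradients gives
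\[
\sum_{j\le q}(f^j(\theta)-f^j(\theta'))(\theta_j-\theta_j')\ge c|f(\theta)-f(\theta')|^2 .
\]
Averaging over independent $\theta,\theta'\sim\tau$ yields $\|\Cov(\theta,f)\|_{\sigma,2}\ge c\Var f$. So there is no blind prior, and $J(f)>0$ if $f$ is identifiable.

\paragraph{Two classes.}
For $p=2$, there is no blind prior if and only if $f^1$ is monotone on every segment of $\Theta$.

Suppose that $\tau$ is blind, and put $s=\EE f^1$. The measures $(f^1-s)_+\tau$ and $(f^1-s)_-\tau$ have the same positive mass and the same barycenter. Hence the disjoint sets $\{f^1>s\}$ and $\{f^1<s\}$ cannot both be convex, and $f^1$ is not monotone on some segment.

Conversely, if monotonicity fails, there are $\theta_1,\theta_3$, a point $\theta_2=t\theta_1+(1-t)\theta_3$ with $0<t<1$, and a level $s$ that strictly separates $f^1(\theta_2)$ from both $f^1(\theta_1)$ and $f^1(\theta_3)$. Divide the weights $t,1,1-t$ by the respective values $|f^1(\theta_i)-s|$ and normalize. The resulting prior is blind.

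In particular, the partial observability model $f^1(\theta)=\sigma(\theta_1)\sigma(\theta_2)$ with logistic $\sigma$ (cf.\ \cite{Poirier}) is hard, since it is not monotone along $(t,-t)$. On the other hand, an identifiable two-class link has $q=1$ and is monotone with slope bounded away from zero, so $J(f)>0$.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:upper} and Theorem~\ref{th:k}}\label{pf:upper}
\begin{proof}
Theorem~\ref{th:upper} is the case $k=1$. The slices of $\bar\cU=\Phi(\tX)$ are entrywise products of at most $k$ slices of $\tX$. They have rank at most $r^k$ and entries in $[-1,1]$. Put $e_t=\EE\|\cU_t-\bar\cU\|_\Pi^2$, so that $e_0\le Q$.

Fix a round $t$, condition on the earlier batches, and fix a slice. Let $\bar U$ be the true slice, $\hat U$ the solution of \eqref{eq:ls}, $\hat\Delta=\hat U-\bar U$, and $W_\omega=\EE[Z^l\mid\omega]$. Write $P$ and $P_N$ for the population and batch averages, and set
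\[
\varphi_\Delta=\Delta_\omega^2-(Z^l-\bar U_\omega)\Delta_\omega .
\]
If $\bar U\in\mathcal K$, first-order optimality and the inequality $2ab\le a^2+b^2$ give, respectively,
\begin{equation}\label{eq:foc}
P_N\varphi_{\hat\Delta}\le\lambda_t(\|\bar U\|_{\sigma,1}-\|\hat U\|_{\sigma,1}),
\qquad
2P\varphi_{\hat\Delta}\ge\|\hat\Delta\|_\Pi^2-\|W-\bar U\|_\Pi^2 .
\end{equation}
For $|\Delta_\omega|\le2$, the function $\varphi_\Delta$ is $(B+5)$-Lipschitz in $\Delta_\omega$.

\medskip\noindent\textbf{Arbitrary sampling.}
If $n\ge C_\eps r^kM$, then $\bar U\in\mathcal K$ by \eqref{eq:john}. For every design of size $N$, the Rademacher complexity of the unit max-norm ball is at most $C\sqrt{d/N}$ \cite{SS}. Symmetrization and contraction therefore give $\EE\sup_{U\in\mathcal K}(P-P_N)\varphi_{U-\bar U}\le C\delta$. By \eqref{eq:foc},
\[
\EE\|\hat\Delta\|_\Pi^2\le\|W-\bar U\|_\Pi^2+C\delta .
\]
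Sum over the slices and apply Lemma~\ref{lem:resp}(i) at each position. This gives
\[
\EE\|g(\cU_{t-1})-f(\tX)\|_\Pi^2\le\eps+A(e_{t-1}-e_t)+CA\delta .
\]
Averaging over $t$ and using convexity bounds the risk of $\hat F$ by $\eps+AQ/T+CA\delta\le C\eps$. It remains to rescale $\eps$.

\medskip\noindent\textbf{Fast rate.}
Put $\Lambda=\log(dn)$ and $a=(1-\sqrt\varrho)/4$, and first let $N_t\ge m\Lambda^2$. Decomposability of the nuclear norm \cite{NW,KLMS} gives
\[
\|\bar U\|_{\sigma,1}-\|\hat U\|_{\sigma,1}\le2\sqrt{2r^k}\,\|\hat\Delta\|_{\sigma,2}-\|\hat\Delta\|_{\sigma,1},
\]
and H\ref{H2} gives $\|\hat\Delta\|_{\sigma,2}^2\le\mu m_1m_2\|\hat\Delta\|_\Pi^2$. With $\Xi$ as in Lemma~\ref{lem:emp} below, we obtain
\[
P\varphi_{\hat\Delta}\le\Xi+a\|\hat\Delta\|_\Pi^2+2\lambda_t\sqrt{2r^k\mu m_1m_2}\,\|\hat\Delta\|_\Pi
\le\Xi+2a\|\hat\Delta\|_\Pi^2+\frac{C\mu\nu r^kM}{N_t}.
\]
Combine this with \eqref{eq:foc}, sum over the slices, and use Lemma~\ref{lem:resp}(ii). Since $1-4a=\sqrt\varrho$,
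\[
e_t\le\sqrt\varrho\,e_{t-1}+\mathcal R/N_t,\qquad\mathcal R=C(\mu\nu r^kM+m\Lambda^2).
\]
This also holds when $N_t<m\Lambda^2$, because $e_t\le4Q$. Maximality of $T$ gives $\varrho^{T/4}\le C/n$. Hence
\[
e_T\le Q\varrho^{T/2}+\frac{C\mathcal R}{n}\sum_{t\le T}\varrho^{(T-t)/4}\le\frac{C\mathcal R}{n}.
\]

\medskip\noindent\textbf{Smooth identifiable links.}
Suppose that $|f(\theta)-f(\theta')|\ge c_0|\theta-\theta'|$. Polynomials are dense in $C^1(\Theta)$, so there is a polynomial map $P$, of some degree $k$, such that $P-f$ is $c_0/2$-Lipschitz. Then
\[
\langle P(\theta)-P(\theta'),f(\theta)-f(\theta')\rangle\ge c_0^2|\theta-\theta'|^2/2 .
\]
Averaging over independent $\theta,\theta'\sim\tau$ gives $\tr\Cov(P,f)\ge c_0^2\Var\theta/2$. The left side is a fixed linear function of $\Cov(\Phi_k,f)$, so $J_k(f)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resp}]
Fix $x$, and integrate the difference of the two sides of either inequality against a prior $\tau$. The result is convex and continuous in $(z,g)$, which ranges over a compact convex set. It is linear and weakly continuous in $\tau$. By the minimax theorem, it suffices to satisfy the integrated inequality for each $\tau$ separately.

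Given $\tau$, put $\Gamma=\Cov_\tau(\Phi,f)$, $g=\EE f$ and $z_j=\EE\Phi+t\,\Gamma(\mathsf e_j-\EE f)$, with $t\ge0$. Then $\bar z=\EE\Phi+t\,\Gamma(f-\EE f)$, so
\begin{equation}\label{eq:game}
\EE|\bar z-\Phi|^2\le\Var\Phi-2t\|\Gamma\|_{\sigma,2}^2+t^2\|\Gamma\|_{\sigma,2}^2\Var f,
\qquad\text{and}\qquad\Var\Phi\le\EE|x-\Phi|^2 .
\end{equation}

For (i), take $t=1$. As $\Var f\le1$, the first bound in \eqref{eq:game} is at most $\Var\Phi-\|\Gamma\|_{\sigma,2}^2$. The priors with $\Var f\ge\eps$ form a weakly compact set, on which $\|\Gamma\|_{\sigma,2}$ is continuous and positive. So there is $A$ such that $\Var f\le\eps+A\|\Gamma\|_{\sigma,2}^2$ for every prior. This proves (i).

For (ii), write $J=J_k(f)$. Take $t=J/(L^2\|\Gamma\|_{\sigma,2})$, or $t=0$ if $\tau$ is a point mass. We have $\|\Gamma\|_{\sigma,2}\ge J\Var\Phi$ and $\Var f\le L^2\Var\Phi$. So the first bound in \eqref{eq:game} is at most $(1-J^2/L^2)\Var\Phi$. In both cases $t\Gamma$ is bounded uniformly in $\tau$, which determines $B$.
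\end{proof}

\begin{lemma}\label{lem:emp}
Assume H\ref{H2}, $N\ge m\Lambda^2$ and $\lambda=C_0\sqrt{\nu/(mN)}$, with $C_0$ large enough. Then
\[
\Xi=\sup_{\|\Delta\|_\infty\le2}\big\{(P-P_N)\varphi_\Delta-a\|\Delta\|_\Pi^2-\lambda\|\Delta\|_{\sigma,1}\big\}
\]
satisfies $\EE\Xi\le Cm\Lambda/N$.
\end{lemma}
\begin{proof}
The Rademacher contraction inequality remains valid when an arbitrary function of the index is added inside the supremum \cite[Lemma~5]{MZ}. Symmetrization, contraction and Jensen's inequality therefore give
\[
\EE\Xi\le\EE\sup_{\|\Delta\|_\infty\le2}\big\{C_1\langle G,\Delta\rangle-a\|\Delta\|_\Pi^2-\lambda\|\Delta\|_{\sigma,1}\big\}.
\]
Here $C_1=3(B+5)$ and $G_\omega=N^{-1}\sum_i\gamma_i\1\{\omega_i=\omega\}$, with independent standard Gaussian $\gamma_i$.

Call a position heavy if $\pi_\omega>1/(m\Lambda)$. There are at most $m\Lambda$ heavy positions. Maximizing entry by entry against the quadratic term, we see that each contributes at most $C_1^2\EE G_\omega^2/(4a\pi_\omega)\le C/N$.

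Let $G'$ be the restriction of $G$ to the other positions. By Bernstein's inequality, with probability at least $1-e^{-4\Lambda}$, every row and column is sampled at most $CN\nu/m$ times, and every non-heavy position at most $CN/(m\Lambda)$ times. Given the positions, $NG'$ has independent centered Gaussian entries whose variances are these counts.

For such a matrix, let $v$ bound the row and column sums of the variances, and let $v_*$ bound each variance. The expected operator norm is at most $C(\sqrt v+\sqrt{v_*\log d})$ \cite[Theorem~3.1]{BvH}. By Gaussian concentration, $\|G'\|_{\sigma,\infty}\le C\sqrt{\nu/(mN)}\le\lambda/C_1$ with probability at least $1-2e^{-4\Lambda}$. On this event $C_1\langle G',\Delta\rangle\le\lambda\|\Delta\|_{\sigma,1}$. Off it, use $\langle G',\Delta\rangle\le2N^{-1}\sum_i|\gamma_i|$. By the Cauchy--Schwarz inequality this adds at most $Ce^{-2\Lambda}\le C/N$.
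\end{proof}

\subsection{Proof of Theorem~\ref{th:blind} and Theorem~\ref{th:J}}\label{pf:lower}
We first describe the hard instances. Let $a$ and $b$ be independent \emph{types} taking values in two finite probability spaces. A \emph{kernel} is a function of $(a,b)$. It is \emph{canonical} if its conditional means given $a$ and given $b$ both vanish. We write $\|K\|_{\rm op}$ for the norm of the associated operator between the two $L^2$ spaces.

Let $X$ be a $\Theta$-valued kernel whose coordinates have rank at most $r$, and let $w$ be a positive kernel with $\EE w=1$. Put
\[
\bar f=\EE[wf(X)],\qquad K_j=wf^j(X)/\bar f^j-1 .
\]
Give independent types to the first $M_0=\lfloor M/2\rfloor$ rows and columns. For a position $\omega$ in this block and a kernel $g$, let $g_\omega$ be the value of $g$ at the types of the row and column of $\omega$. Let $\cG$ be the event that all row and column averages of $(w_\omega)$ in the block are at most $2$.

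On $\cG$, define an instance as follows. In the block, $\tX_\omega=X_\omega$ and $\pi_\omega=w_\omega/M^2$. Outside the block, $\tX_\omega=0$ and the remaining mass is spread uniformly. The block has mass at most $1/2$, so $1/2\le M^2\pi_\omega\le4/3$ outside it. Thus $\tX\in\cF(r)$, and H\ref{H2} holds with $\nu=2$ and $\mu=\max(2,1/\min w)$.

\begin{proposition}\label{prop:ld}
Let $M$ be large and $n\le M^{1.01}$. Suppose that every $K_j$ is canonical, that $1/D\le1+K_j\le D$, and that
\[
\max_j\|K_j\|_{\rm op}^2\le M/(4n).
\]
Let $g$ and $h$ be real kernels with $|g|\le1$, $|h|\le D$ and $h$ canonical. Then, for every low-degree estimator $\hat g$, one of the instances above satisfies
\[
\EE\sum_{\omega\in\text{\rm block}}\pi_\omega(\hat g_\omega-g_\omega)^2\ge\frac15\,\EE\Big[hg-\frac{h^2}{2w}\Big]-M^{-1/4}.
\]
\end{proposition}

The proof is in Section~\ref{pf:ld}. When $h=w(g-\EE[wg])$, the expectation on the right is half the variance of $g$ under the law with density $w$.

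Our kernels are built from independent signs of low rank, as in pattern matrices \cite{Sherstov}. Let $u\ge2$ and $x\in(-1,1)$, with $u(1+x)/2$ an integer. A \emph{bit} of size $u$ and mean $x$ is the kernel $H(a,b)=a_b$, where $a$ is uniform among the vectors of $\{\pm1\}^u$ with average $x$, and $b$ is uniform in $[u]$. It has rank at most $u$. Several bits are always placed on independent coordinates of the types.

\begin{lemma}\label{lem:bits}
Let $H_i$ be bits of sizes $u_i$ and means $x_i$, and let $\chi_S=\prod_{i\in S}(H_i-x_i)/\sqrt{1-x_i^2}$. For any function $\Psi$ of the bits, $\Psi-\EE\Psi$ is canonical and
\[
\|\Psi-\EE\Psi\|_{\rm op}=\max_{S\ne\emptyset}\ |\EE[\Psi\chi_S]|\prod_{i\in S}(u_i-1)^{-1/2}.
\]
\end{lemma}
\begin{proof}
For one bit, the correlation matrix of $a$ is $\frac u{u-1}(I-\1\1^\top/u)$. So $\chi_{\{i\}}$ is canonical and has norm $(u_i-1)^{-1/2}$. The $\chi_S$ form an orthonormal basis of the functions of the bits. As an operator, $\chi_S$ is a tensor product. It maps the Hoeffding component indexed by $S$ into the corresponding component of the other space, and it vanishes on all other components. Hence $\Psi-\EE\Psi$ is an orthogonal direct sum of the operators $\EE[\Psi\chi_S]\chi_S$, $S\neq\emptyset$.
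\end{proof}

Below, $G_s=\{-1+2i/s:0\le i\le s\}$ denotes the set of averages of $s$ signs.

\begin{proof}[Proof of Theorem~\ref{th:blind}(i)]
By Carath\'eodory's theorem, applied to $(\theta,f,\theta f^\top,|f|^2)$, there is a finitely supported blind prior $\tau$. Let $x$ be its mean. If $x_l=\pm1$, we make slice $l$ constant and disregard it below. Fix $s\ge4$ so that every coordinate of every atom either equals $\pm1$ or has modulus at most $1-4/s$. Put
\[
T=\lceil\log_2r\rceil,\qquad u=\lfloor r/(sT)\rfloor .
\]
Give slice $l$ a family of $T$ groups of $s$ bits. These bits have size $u$ and mean $x_l'$, where $|x_l'-x_l|\le2/u$. Let $\bar H_{l,t}$ be the average of group $t$, and set
\[
X^l=\sum_{t=1}^T2^{-t}\bar H_{l,t}.
\]
Then $|X^l|\le1$ and $\rank X^l\le r$.

We next define a second law $\mathbb Q$ on the values of the bits. Under $\mathbb Q$, the vector $X$ will be close to a draw from $\tau$, while each single bit will be nearly independent of the label. The construction is a randomized form of the error feedback used in $\beta$-encoders \cite{DDGV}.

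Draw $\theta\sim\tau$. For each $l$, start from $\epsilon_0=0$ and repeat the following for $t=1,\dots,T$. Round $\theta_l+2\epsilon_{t-1}$ without bias to an adjacent point of $G_s$, and call the result $\bar H_{l,t}$. Arrange the signs of group $t$ uniformly with this average. Then set $\epsilon_t=\theta_l+2\epsilon_{t-1}-\bar H_{l,t}$.

We have $|\epsilon_t|\le2/s$, and $\epsilon_t=0$ if $\theta_l=\pm1$. So the number being rounded always lies in $[-1,1]$. Moreover $\EE_{\mathbb Q}[\epsilon_t\mid\theta]=0$, and the sum defining $X^l$ telescopes to $(1-2^{-T})\theta_l-2^{-T}\epsilon_T$. Hence, for every bit $H_i$ of slice $l$,
\begin{equation}\label{eq:enc}
\EE_{\mathbb Q}[H_i\mid\theta]=\theta_l,\qquad|X^l-\theta_l|\le2/r\quad\mathbb Q\text{-almost surely}.
\end{equation}

Let $w=r^{-1/2}+(1-r^{-1/2})\,d\mathbb Q/d\PP$, where $\PP$ is the product law of the bits. There are $O(\log r)$ bits, and their means stay away from $\pm1$. Therefore $r^{-1/2}\le w\le r^C$, and
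\[
|\EE[wf^j(X)\chi_S]|\le\|\chi_S\|_\infty\le C^{|S|}.
\]
For a single bit, \eqref{eq:enc} and blindness give
\[
\EE_{\mathbb Q}[f^j(X)(H_i-x_l')]=\EE_\tau[f^j(\theta)(\theta_l-x_l)]+O(1/u)=O(1/u).
\]
Thus $|\EE[wf^j(X)\chi_{\{i\}}]|\le Cu^{-1/2}$. By Lemma~\ref{lem:bits}, each $K_j$ is canonical and, for large $r$,
\[
\|K_j\|_{\rm op}\le C/u\le C\log r/r .
\]
The hypotheses of Proposition~\ref{prop:ld} therefore hold when $r_0\le r\le M^c$ and $n\le cr^2M/\log^2r$.

Choose $j$ with $\Var_\tau f^j>0$, and take $g=f^j(X)$ and $h=w(g-\bar f^j)$. The kernel $h$ is canonical by Lemma~\ref{lem:bits}. By \eqref{eq:enc}, the variance of $g$ under $w$ tends to $\Var_\tau f^j$ as $r\to\infty$. The proposition gives the claim.
\end{proof}

The other two statements use a simpler construction. Let $X^l$ be the average of $s_l$ bits of mean $x_l$, and put $\sigma_l^2=1-x_l^2$. Let $\beta$ be the law of $X$; it charges every point of $\prod_lG_{s_l}$. If $x$ is rational and $r$ is large, we can choose admissible sizes with $r/(2s_l)+1\le u_l\le r/s_l$.

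Suppose that $w$ is a function of $X$. By exchangeability, $\EE[wf^j(X)(H_i-x_l)]=\EE[wf^j(X)(X^l-x_l)]$ for each bit of slice $l$. So Lemma~\ref{lem:bits} gives
\begin{equation}\label{eq:avg}
\|K_j\|_{\rm op}\le C\max_l\frac{\sqrt{s_l}}{\sigma_l\sqrt r}\,\big|\EE[wf^j(X)(X^l-x_l)]\big|+\frac{C'}r,
\end{equation}
where $C'$ may depend on $x$ and $(s_l)$ but not on $r$.

\begin{proof}[Proof of Theorem~\ref{th:blind}(ii)]
The origin is interior to the convex hull of finitely many of the matrices $(\theta-x)f(\theta)^\top$, and this property survives small perturbations. So we may assume that these points $\theta$, and $x$, all lie in $G_s^q$ for some $s$.

Mix a small multiple of the uniform law on $G_s^q$ with a compensating law on these points. This gives a prior $\tau$ that charges all of $G_s^q$ and satisfies $\EE_\tau[(\theta-x)f(\theta)^\top]=0$. Summing over the classes shows that $\tau$ has mean $x$, so $x$ is interior to $\Theta$. The link is not constant on $G_s^q$, since the hull has dimension $qp>q$.

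Take $s_l=s$ and $w=\tau(X)/\beta(X)$. Then $c\le w\le C$, and \eqref{eq:avg} gives $\|K_j\|_{\rm op}\le C/r$. We conclude as in part (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:J}]
Fix $\delta>0$, and choose a prior $\tau$ with $\|\Cov_\tau(\theta,f)\|_{\sigma,2}<\delta\Var_\tau\theta$. By continuity we may take it finitely supported, with rational weights and rational interior atoms. The atoms and the mean $x$ then lie in some $G_s^q$.

Mixing $\tau$ with the point mass at $x$ multiplies the covariance and the variance by the same factor. So we may also assume that $v=\Var_\tau\theta$ satisfies $\sigma_l^2/(\delta v)\ge s$ for all $l$. Choose multiples $s_l$ of $s$ with
\[
\sigma_l^2/(\delta v)\le s_l\le2\sigma_l^2/(\delta v),
\]
and put $w=\frac12(1+\tau(X)/\beta(X))$. Then $w\ge1/2$, so $\mu=\nu=2$.

We have $\Var_\beta X=\sum_l\sigma_l^2/s_l\le q\delta v$, and therefore $\|\Cov_\beta(X,f(X))\|_{\sigma,2}\le Lq\delta v$. Both $\tau$ and $\beta$ have mean $x$, so the expectation in \eqref{eq:avg} is at most $C\delta v$ in modulus. For $r$ large enough, depending on $\delta$, this gives
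\[
\|K_j\|_{\rm op}^2\le C_1\delta v/r ,
\]
where $C_1$ does not depend on $\delta$. Let $n=\lfloor rM/(4C_1\delta v)\rfloor$. Proposition~\ref{prop:ld} applies if $r\le M^{1/200}$ is large enough.

Choose $l$ with $\Var_\tau\theta_l\ge v/q$, and take $g=X^l$ and $h=w(X^l-x_l)$. The risk is at least
\[
\frac v{20q}-M^{-1/4}\ge cv\ge\frac c\delta\,\frac{rM}n .
\]
The constant $c$ does not depend on $\delta$, so $\delta=c/A$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:three}}\label{pf:three}
\begin{proof}
Let $(s,x)=(k+1,0)$ if $k$ is odd, and $(s,x)=(k,1/3)$ if $k$ is even. For signs $H_1,\dots,H_s$ with average $\bar H$, symmetry gives a polynomial $P_1$ of degree at most $k$ such that
\[
P_1(\bar H)=\sum_{|S|=k}\ \prod_{i\in S}(H_i-x).
\]
When $i$ of the signs are negative, this equals $(-1)^i(s-2i)$ for odd $k$, and $(2/3)^k(-2)^i$ for even $k$. In both cases $P_1$ is injective on $G_s$. It also has a root $x_*\in[-1,1]$; for odd $k$ we take $x_*=0$.

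By Lagrange interpolation there is a polynomial $\psi$ with $\psi(P_1(\theta))=\theta$ on $G_s\cup\{x_*\}$. Define
\[
P_2(\theta)=\theta-\psi(P_1(\theta)),\qquad
f_k=\big(\tfrac13+\delta P_1,\ \tfrac13+\delta P_2,\ \tfrac13-\delta P_1-\delta P_2\big),
\]
where $\delta>0$ satisfies $\delta(|P_1|+|P_2|)\le1/12$ on $[-1,1]$. The identity $\theta=P_2+\psi(P_1)$ shows that $f_k$ is identifiable.

\medskip\noindent\textbf{(i)}
The same identity gives $\Var\theta\le\Cov(\theta,P_2)+C\sqrt{\Var\theta\,\Var P_1}$ for every prior. Since $P_1$ has degree at most $k$,
\[
\Var\theta\le2\Cov(\theta,P_2)+C\Cov(P_1,P_1)\le C\|\Cov(\Phi_k,f_k)\|_{\sigma,2}.
\]
So $J_k(f_k)>0$, and Theorem~\ref{th:k} applies.

\medskip\noindent\textbf{(ii)}
Take $s$ bits of mean $x$ and size $u$, the largest multiple of $6$ with $su+2\le r$. Append independent Bernoulli$(\alpha)$ variables $\xi$ and $\zeta$ to the row and column types. Set $w=1$ and
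\[
X=x_*+\xi\zeta(\bar H-x_*).
\]
The sampling is uniform, $X$ has rank at most $r$, and
\[
(K_1,K_2,K_3)=3\delta\,\xi\zeta P_1(\bar H)\,(1,0,-1).
\]
By Lemma~\ref{lem:bits}, these kernels are canonical with norm at most $C\alpha r^{-k/2}$. So Proposition~\ref{prop:ld} applies with $\alpha^2=\min(1,cr^kM/n)$.

Take $g=X$ and $h=\xi\zeta(\bar H-x)$. Then $\EE[hg]=\EE h^2=\alpha^2(1-x^2)/s$. Since $\alpha^2\ge cM^{-0.01}$, the term $M^{-1/4}$ is negligible, and (ii) follows.

\medskip\noindent\textbf{(iii)}
Give each row a uniform $a\in\{\pm1\}^r$ and each column a uniform $b\in[r]^s$. The matrix $X=s^{-1}\sum_ta_{b_t}$ belongs to $\cF(r)$. Suppose that a polynomial-time estimator $\hat X$, clipped to $[-1,1]$, has vanishing maximal risk. We build a test that uses $r^{k/2-\eps/2}$ XOR samples.

Draw the $n$ positions, one uniform row, and $\lceil\log r\rceil$ uniform test positions in that row. The row receives $n/M\le r^{k/2-\eps}=o(\sqrt M)$ observations on average. So, with probability tending to one, its observed and test positions are all distinct and fewer than the XOR samples.

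Assign one sample $(b,y)$ to each of these positions. Obtain the type of its column by inserting a uniform index into $b$ at a uniform place. The hidden XOR vector serves as the type of the chosen row. All other types, and all labels in other rows, are generated directly. At an observed position of the chosen row, draw the label from
\[
\big(\tfrac13+2s\delta y,\ \tfrac13,\ \tfrac13-2s\delta y\big).
\]
This is a probability vector, because $s\delta=\delta P_1(1)\le1/12$.

In the planted case, $y$ has conditional mean $P_1(X_\omega)/(2s)$ given the types. The labels therefore have law $f_k(X_\omega)$, and $\hat X_\omega-X_\omega$ tends to zero in mean at the test positions. Since $\EE P_1(X_\omega)^2\to s$, the average of $yP_1(\hat X_\omega)$ over the test positions tends to $1/2$ in probability. In the null case the test signs are independent of $\hat X$, and this average tends to $0$. This contradicts H\ref{H3}.
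\end{proof}

\subsection{Proof of Proposition~\ref{prop:ld}}\label{pf:ld}
\begin{proof}
We follow the strategy of \cite{SoW} for the block model: we construct, by recursion over graphs, a small random variable that has the same correlations as the target with all low-degree statistics. The test functions below are adapted to a sample of fixed size.

Put $\kappa^2=M/(4n)$, so that $\kappa\ge1/D$ for large $M$. Let $z$ denote the collection of all types. The kernel $w-1=\sum_j\bar f^jK_j$ is canonical, and $1/D\le w\le D$. By Hoeffding's inequality,
\begin{equation}\label{eq:bad}
\PP(\cG^c)\le M\exp(-2M_0/D^2).
\end{equation}
Fix a position $\omega_0$ in the block, and call its row and column the \emph{roots}. We write $g,h,w$ for the values of these kernels at $\omega_0$.

Replace every observation outside the block by a symbol $\star$. Given this symbol, the discarded information has a law that does not depend on $z$. Averaging $\hat g_{\omega_0}$ over that information increases neither its degree nor its risk. Call the result $\phi$.

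The observations $O_i$ now take the value $\star$ or a value $e=(\omega,j)$ with $\omega$ in the block. For $z\in\cG$,
\[
P_z(e)=\bar P(e)(1+K_e),\qquad\bar P(e)=\bar f^j/M^2,\qquad K_e=(K_j)_\omega,\qquad P_z(\star)\ge\tfrac12 .
\]
Write $\|V\|^2=\EE[\1_\cG V^2]$. Steps 1 to 4 show that
\begin{equation}\label{eq:corr}
|\EE[\1_\cG h\phi]|\le M^{-1/4}\|\phi\| .
\end{equation}

\medskip\noindent\textbf{Step 1: two families of functions.}
For $\alpha=(e_i)_{i\in I}$ with $I\subset[n]$ and $|\alpha|:=|I|\le D$, set
\[
\phi_\alpha=\prod_{i\in I}\Big(\frac{\1\{O_i=e_i\}}{\bar P(e_i)}-1\Big),\qquad
\psi_\alpha=\prod_{i\in I}\Big(\1\{O_i=e_i\}-\frac{P_z(e_i)}{P_z(\star)}\1\{O_i=\star\}\Big).
\]
The $\phi_\alpha$ span the statistics of degree at most $D$, so $\phi=\sum_\alpha\hat\phi_\alpha\phi_\alpha$. Write $K^\alpha=\prod_{i\in I}K_{e_i}$, and define $(1+K)^\alpha$ and $\bar P^\alpha$ in the same way. Write $\beta\subset\alpha$ if $\beta$ is the restriction of $\alpha$ to a subset of $I$. Direct computation gives
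\begin{equation}\label{eq:bi}
\EE_z\phi_\alpha=K^\alpha,\qquad
\EE_z[\psi_\beta\phi_\alpha]=\1\{\beta\subset\alpha\}(1+K)^\beta K^{\alpha\setminus\beta}.
\end{equation}

For one observation, the Gram matrix of the $\psi_e$ is $\mathrm{diag}(P_z)+P_zP_z^\top/P_z(\star)\preceq2\,\mathrm{diag}(P_z)$. Functions $\psi_\beta$ with different index sets are orthogonal. Put $T(\beta,\alpha)=\EE[(1+K)^\beta K^{\alpha\setminus\beta}]$, where the types are not conditioned on $\cG$. By tensorization, any $U=\sum_\beta c_\beta\psi_\beta$ with constant coefficients satisfies
\begin{equation}\label{eq:norm}
\|U\|^2\le\sum_\beta2^{|\beta|}c_\beta^2\,\bar P^\beta\,T(\beta,\beta).
\end{equation}

\medskip\noindent\textbf{Step 2: the certificate.}
View $\alpha$ as a bipartite multigraph on rows and columns. Call it \emph{admissible} if, after an edge is added between the roots, it is connected and has minimum degree at least $2$. Set $c_\beta=0$ unless $\beta$ is admissible. Define the other coefficients by induction on the size, through
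\begin{equation}\label{eq:sys}
\sum_{\beta\subset\alpha}c_\beta T(\beta,\alpha)=\EE[hK^\alpha]\qquad\text{for admissible }\alpha .
\end{equation}
Then \eqref{eq:sys} holds for every $\alpha$. There are three cases to check.
\begin{itemize}
\item If $\alpha$ misses a root, it has no admissible restriction, and the right side vanishes because $h$ is canonical.
\item If a non-root vertex has degree one, its edge lies in no admissible restriction. Integrating over the type of this vertex shows that both sides vanish.
\item Otherwise, the edges of $\alpha$ in the component of the roots form an admissible $\alpha_0$. Both sides equal their values at $\alpha_0$ multiplied by $\EE K^{\alpha\setminus\alpha_0}$.
\end{itemize}

\medskip\noindent\textbf{Step 3: the norm of the certificate.}
Fix an admissible $\alpha$ with $\ell$ edges and $v$ non-root vertices, and put $\eta=\ell-v$. Cut $\alpha$ at the roots and at the $b$ other vertices of degree at least $3$. This leaves $t$ paths, possibly closed, which we call \emph{strands}. Counting vertices and degrees gives $t-b=\eta$ and $2t\ge3b+2$. Hence
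\[
\eta\ge1,\qquad b+2\le2\eta,\qquad t\le3\eta .
\]
Every admissible $\beta\subset\alpha$ is a union of strands.

Integrate the product of the $K_e$ along a strand of length $s$ over the interior vertices. For $s\ge2$ the result is at most $D^2\kappa^{s-2}$ in modulus: use the sup-norm for the two end edges and the operator norm for the others. For $s=1$ it is at most $D$. In both cases it is at most $D^4\kappa^s$.

Let $\beta'\subset\beta\subset\alpha$ be unions of $i$ and $j$ strands of $\alpha$. Since $1+K_e>0$, the last bound gives
\[
|\EE[hK^\beta]|\le D\cdot D^{4j}\kappa^{|\beta|},\qquad
|T(\beta',\beta)|\le T(\beta',\beta')\,D^{4(j-i)}\kappa^{|\beta|-|\beta'|}.
\]
Induction in \eqref{eq:sys} now yields $|c_\beta|T(\beta,\beta)\le D\,F_jD^{4j}\kappa^{|\beta|}$, where $F_j=1+\sum_{1\le i<j}\binom jiF_i$. The number $F_j$ counts the ordered partitions of $[j]$, so $F_j\le j^j\le D^j$.

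We also have $T(\alpha,\alpha)\ge D^{-t}$. Indeed, bound the first factor $1+K_e$ of each strand below by $1/D$; the remaining factors then integrate to $1$, one after another. Therefore
\[
c_\alpha^2\,T(\alpha,\alpha)\le D^{2+11t}\kappa^{2\ell}\le D^{2+33\eta}\kappa^{2\ell}.
\]

We now count the admissible $\alpha$ with given $(\ell,\eta)$, ignoring the classes. There are at most $3\eta$ choices of $t$, $(2D)^{2t}$ choices of strand endpoints, $D^t$ choices of strand lengths, $M^v$ choices of vertices, and $n^\ell$ choices of observation indices. The product is at most $(8D^3)^{3\eta}M^{\ell-\eta}n^\ell$. Summing $\bar P^\alpha$ over the classes gives $M^{-2\ell}$. Since $2n\kappa^2/M=1/2$, inequality \eqref{eq:norm} gives
\[
\|U\|^2\le D^2\sum_{\ell\ge1}\Big(\frac{2n\kappa^2}M\Big)^\ell\sum_{\eta\ge1}\Big(\frac{512D^{42}}M\Big)^\eta\le CM^{-0.56}.
\]

\medskip\noindent\textbf{Step 4: the event $\cG$.}
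For every $z$, in $\cG$ or not, define
\[
R(z)=\sum_\alpha\hat\phi_\alpha\Big(hK^\alpha-\sum_{\beta\subset\alpha}c_\beta(1+K)^\beta K^{\alpha\setminus\beta}\Big).
\]
By \eqref{eq:sys}, $\EE R=0$. By \eqref{eq:bi}, $R(z)=\EE_z[(h-U)\phi]$ on $\cG$. Hence
\begin{equation}\label{eq:rem}
|\EE[\1_\cG h\phi]|\le\|U\|\,\|\phi\|+\PP(\cG^c)\sup_z|R(z)| .
\end{equation}
There are at most $M^{CD}$ indices $\alpha$, and Step~3 gives $|c_\beta|\le M^{CD}$. Applying \eqref{eq:bi} with $K=0$ shows that $|\hat\phi_\alpha|\le\sup|\phi|$, because the corresponding $\psi_\alpha$ are bounded by $1$.

For $z\in\cG$, every atom of $P_z$ has mass at least $M^{-3}$. Expand $\phi$ in an orthonormal product basis for $P_z^{\otimes n}$. The expansion has at most $M^{CD}$ terms, and each basis function in it is bounded by $M^{3D/2}$. So $\sup|\phi|\le M^{CD}(\EE_z\phi^2)^{1/2}$ for each $z\in\cG$, and consequently $\sup|R|\le M^{CD}\|\phi\|$. By \eqref{eq:bad}, the last term of \eqref{eq:rem} is at most $M^{-1}\|\phi\|$ for large $M$. This proves \eqref{eq:corr}.

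\medskip\noindent\textbf{Step 5: the risk.}
Since $w\ge1/D$, we have pointwise
\[
w(g-\phi)^2\ge h(g-\phi)-\frac{h^2}{2w}+\frac{(g-\phi)^2}{2D}.
\]
By \eqref{eq:corr},
\[
\EE[\1_\cG h\phi]\le M^{-1/4}(1+\|g-\phi\|)\le M^{-1/4}+\frac D{2\sqrt M}+\frac{\|g-\phi\|^2}{2D}.
\]
Together with \eqref{eq:bad}, these inequalities give
\[
\EE[\1_\cG\,w(g-\phi)^2]\ge\EE\Big[hg-\frac{h^2}{2w}\Big]-2M^{-1/4}.
\]
Sum over the $M_0^2$ positions $\omega_0$ and divide by $M^2$, noting that $1/5\le M_0^2/M^2\le1/4$. The largest risk over $z\in\cG$ is at least this average, which proves the proposition.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AK} M. Z. Alaya and O. Klopp. Collective matrix completion. \emph{J. Mach. Learn. Res.}, 2019.
\bibitem{ACL} P. Alquier, V. Cottet and G. Lecu\'e. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.}, 2019.
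\bibitem{BvH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 2016.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{BHJK} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem{CZ} T. T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. \emph{J. Mach. Learn. Res.}, 2013.
\bibitem{CX} Y. Cao and Y. Xie. Categorical matrix completion. arXiv:1507.00421.
\bibitem{CW} Y. Chen and M. J. Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025.
\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
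\bibitem{DDGV} I. Daubechies, R. DeVore, C. S. G\"unt\"urk and V. Vaishampayan. A/D conversion with imperfect quantizers. \emph{IEEE Trans. Inform. Theory}, 2006.
\bibitem{DPBW} M. A. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. \emph{Inf. Inference}, 2014.
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{STOC}, 2015.
\bibitem{GBW} R. Ganti, L. Balzano and R. Willett. Matrix completion under monotonic single index models. \emph{NIPS}, 2015.
\bibitem{HMRW} M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. \emph{COLT}, 2014.
\bibitem{JN} A. Juditsky and A. Nemirovski. Signal recovery by stochastic optimization. \emph{Autom. Remote Control}, 2019.
\bibitem{KKKS} S. Kakade, A. T. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}, 2011.
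\bibitem{Klopp} O. Klopp. Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli}, 2014.
\bibitem{KLMS} O. Klopp, J. Lafond, \'E. Moulines and J. Salmon. Adaptive multinomial matrix completion. \emph{Electron. J. Stat.}, 2015. arXiv:1408.6218.
\bibitem{KLT} V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 2011.
\bibitem{LKMS} J. Lafond, O. Klopp, \'E. Moulines and J. Salmon. Probabilistic low-rank matrix completion on finite alphabets. \emph{NIPS}, 2014.
\bibitem{LMSS} N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 2007.
\bibitem{LW} D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
\bibitem{LG} Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.}, 2024.
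\bibitem{MZ} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 2003.
\bibitem{NW} S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.}, 2012.
\bibitem{Poirier} D. J. Poirier. Partial observability in bivariate probit models. \emph{J. Econometrics}, 1980.
\bibitem{SW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem{Sherstov} A. A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 2011.
\bibitem{SoW} Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
\bibitem{SS} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\end{thebibliography}

\end{document}
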